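# Compression of Monotone and Other Conditionally Constrained Distributions in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study universal compression of $n$ independent samples from a distribution over $[k]^d$ in which the law of each coordinate, given all the others, lies in a known closed convex class $\mathcal C$. For every $n$, the min-max redundancy per sample is $(d\,\overline R(\mathcal C)-\log n)^+ +O(d^{4/5}\log(dk))$, where $\overline R(\mathcal C)$ is the redundancy of one symbol from $\mathcal C$. Hence, for fixed $k$ and growing $d$, coordinatewise monotone distributions have vanishing redundancy per coordinate if and only if $n\ge\beta_k^{\,d-o(d)}$, for an explicit $\beta_k=\Theta(\log k)$. The method also applies without a shape constraint. For fixed $k$, and sources with self-information at most $hd$ and local erasure entropy at least $h^-d$ throughout their support, the critical number of samples has exponent $h-h^-$.**

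## I. Introduction

A universal code for a class $\mathcal P$ of distributions over a finite set is a single distribution $Q_n$ on sequences of length $n$. When the sequence is drawn *i.i.d.* from $P\in\mathcal P$, the code's expected length exceeds the entropy by the Kullback-Leibler (KL) divergence $D(P^n\|Q_n)$. The *redundancy* of the class and its *per-sample redundancy* are

$$\overline R(\mathcal P^n)=\inf_{Q_n}\sup_{P\in\mathcal P}D(P^n\|Q_n),\qquad r_n(\mathcal P)=\frac{\overline R(\mathcal P^n)}{n}.$$

For the class of all distributions over $K$ symbols, $r_n$ tends to zero when $K=o(n)$ and is asymptotic to $\log(K/n)$ when $n=o(K)$; see [1] and its references. Compression over larger alphabets requires structure. Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that a known ordering of the probabilities is very strong structure. It reduces the effective size of a $k$-symbol alphabet to roughly $\log k$.

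Large alphabets, however, are rarely totally ordered. More often a symbol is a record with $d$ attributes, and we know how its probability responds when one attribute changes and the rest stay fixed. A fault pattern may become rarer with each added fault, and a block of prediction residuals may become rarer as any residual grows. Such knowledge compares only neighboring symbols. It leaves $k^d-1$ free parameters and permits interactions of every order.

We determine the exponent of the effective alphabet size for every convex constraint of this kind. Up to lower-order terms in $d$, the class is as hard to compress as an unrestricted source over $e^{d\overline R(\mathcal C)}$ symbols, where $\mathcal C$ is the constraint on one attribute. Thus a problem with one coordinate and one sample gives the first-order redundancy at every block length.

## II. Terminology

Logarithms are natural unless a base is shown, $z^+=\max(z,0)$, and $k,d\ge2$. For $x\in[k]^d$ and $T\subseteq[d]$, let $x_T$ be the restriction of $x$ to $T$, and let $x_{-i}=x_{[d]\setminus i}$. Throughout,

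$$\lambda=\log(dk),\qquad \Delta=d^{4/5}\lambda .$$

Constants in $O(\cdot)$ are absolute. Terms written $o(\cdot)$ in our results refer to $d\to\infty$ with $k$ fixed.

Let $\mathcal C_1,\dots,\mathcal C_d$ be nonempty closed convex classes of distributions over $[k]$. Their *conditional class* consists of all $P$ over $[k]^d$ such that, for $X\sim P$, the law of $X_i$ given $X_{-i}=x_{-i}$ lies in $\mathcal C_i$ whenever $P(x_{-i})>0$. We write

$$c_i=\overline R(\mathcal C_i),\qquad c=c_1+\dots+c_d .$$

Convexity of the $\mathcal C_i$ has two consequences. The conditional class is closed under mixtures, and the law of $X_i$ given any subset of the other coordinates also lies in $\mathcal C_i$.

Let $\mathcal M_k$ be the class of non-increasing distributions over $[k]$. Taking every $\mathcal C_i=\mathcal M_k$ gives the class $\mathcal M_{k,d}$ of *monotone* distributions, those that are non-increasing in each coordinate.

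Let $\mathcal U_{k,z}$ consist of the distributions over $[k]$ that are non-decreasing up to $z$ and non-increasing from $z$ on. A distribution over $[k]^d$ is *unimodal* with mode $(z_1,\dots,z_d)$ if it lies in the conditional class of $\mathcal U_{k,z_1},\dots,\mathcal U_{k,z_d}$. Our *$m$-modal* class $\mathcal U_{k,d,m}$ consists of the mixtures of $m$ unimodal distributions with arbitrary modes.

For any $P$, let $\imath(x_T)=\log(1/P(x_T))$ be the self-information, with conditional self-information defined likewise. Let

$$h_i(T)=H(X_i\mid X_{T\setminus i}=x_{T\setminus i}),$$

regarded as a function of $x$. We define the *local erasure entropy* and its gap from the self-information by

$$H_P^-(x)=\sum_{i=1}^d h_i([d]),\qquad \tau_P(x)=\imath(x)-H_P^-(x).$$

The mean of $H_P^-$ is the erasure entropy [2]. The mean of $\tau_P$ is the dual total correlation [3], which is non-negative.

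## III. Related Work

For one sample in one dimension, the redundancy of monotone distributions is known exactly [4], [5]:

$$\overline R(\mathcal M_k)=\log\beta_k,\qquad \beta_k=1+\sum_{i=2}^k\frac{(1-1/i)^i}{i-1}=\Theta(\log k).\tag{1}$$

Shamir [6] treated $n$ samples when $k=O(n)$. Acharya *et al.* [1] proved that $r_n(\mathcal M_k)$ vanishes when $\log k=o(n/\log n)$ and does not vanish when $\log k=\Omega(n)$. Their main tool is a KL version of Birgé's step approximation [7].

In fixed dimension, estimation rates and metric entropy for monotone densities were studied in [8], [9]. Acharya, Daskalakis, and Kamath [10] extended the step approximation to $[k]^d$, obtaining $\chi^2$ error $\epsilon^2$ with $O((d\log k/\epsilon^2)^d)$ boxes. For fixed $k$ and large $d$, this bound exceeds the alphabet size.

On the Boolean cube, Rubinfeld and Servedio [11] used mixtures of random subcubes to prove an exponential lower bound for entropy estimation. Rubinfeld and Vasilyan [12] showed that $2^{d-\Theta(d^{1/5})}$ samples suffice to learn a monotone distribution to constant total variation error. They also noted a lower bound of order $2^{0.15d}$ for small error. These results use other error criteria, and they do not locate the exponent at which compression becomes possible.

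The closest structural result is due to Austin [13]. It represents a distribution with dual total correlation $o(d)$ as a mixture of $e^{o(d)}$ distributions, most of which are near products in transportation distance. Our problem requires dual total correlation proportional to $d$, approximation in KL divergence, and the exact exponent.

Several ingredients of our proof are borrowed. The doubling rule in Lemma 1 is that of Winnow and online set cover [14], [15]. Describing a superset by a small subset follows the container method [16], [17]. Lemma 3 is a form of the pinning argument [13], [18], [19]. The passage from covers to codes and estimators is standard [20], and the lower bound extends the construction in [11].

## IV. Results

Theorems 6 and 11 show that for every conditional class $\mathcal P$ and every $n\ge1$,

$$r_n(\mathcal P)=(c-\log n)^+ +O\big(d^{4/5}\log(dk)\big).\tag{2}$$

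The same formula holds for the min-max KL risk of estimating $P\in\mathcal P$ from $n$ samples. For example, consider $d$ bits, each of which has probability in $[\delta,1-\delta]$ given all the others. This is a two-sided version of the sources in [21]. The critical exponent $c/d$ is then the capacity of the binary symmetric channel with crossover probability $\delta$.

For monotone distributions, Theorem 7 improves the dependence of the error on $k$. For all $n$, $k$, and $d$,

$$r_n(\mathcal M_{k,d})=\Big(\log\frac{\beta_k^{\,d}}{n}\Big)^+ +O\big(d^{4/5}\log(d\log k)\big).\tag{3}$$

Uniformly in $k$, the error is an $O(d^{-1/5}\log d)$ fraction of $d\log\beta_k$. For fixed $k$, the redundancy per coordinate, $r_n/d$, vanishes if and only if $n\ge\beta_k^{\,d-o(d)}$. The first two values are $\beta_2=5/4$ and $\beta_3=151/108$.

For $m$-modal distributions, let $u_k=\max_z\overline R(\mathcal U_{k,z})$. Theorems 8 and 11 give, for $n\ge md$,

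$$r_n(\mathcal U_{k,d,m})=(du_k-\log n)^+ +O(\Delta+\log m).\tag{4}$$

Theorem 10 removes the class altogether. For fixed $k$ and $\delta>0$, one code has per-sample redundancy $o(d)$ for every $P$ satisfying $\tau_P\le\log n-\delta d$ on its support. For instance, let $P$ be uniform on an arbitrary set $A\subseteq\{0,1\}^d$ in which every point has at least $g$ neighbors in $A$. Then $|A|2^{-g}e^{\delta d}$ samples suffice, although they may be an exponentially small fraction of $A$.

This threshold is sharp. Fix $k$ and $0\le h^-<h\le\log k$. Let $\mathcal S_d$ contain all $P$ with $\imath(x)\le hd$ and $H_P^-(x)\ge h^-d$ throughout their support. Corollary 12 shows that for $n=\lceil e^{\alpha d}\rceil$,

$$\lim_{d\to\infty}\frac{r_n(\mathcal S_d)}{d}=\begin{cases}\log k-h^--\alpha,&0<\alpha<h-h^-,\\ 0,&\alpha>h-h^-.\end{cases}\tag{5}$$

These are first-order results for large $d$. They do not decide when $r_n$ itself tends to zero, and the codes are not computationally efficient.

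## V. Approximating distributions over product alphabets

We split the coordinates into blocks so that each block, given the others, is nearly a product distribution. Product distributions have few parameters, so a sparse random sample of a block's values suffices to fill in the rest. Filling in one block at a time recovers an approximation of the whole distribution from a small grid.

The first lemma handles one block. It must tolerate arbitrary extra points, because earlier blocks will have introduced them.

*Lemma 1:* Let $\mathcal F$ be a nonempty family of subsets of a finite set $\mathcal Y$, each of size at most $f$, where $f\ge1$. Let $\Lambda\ge\log_2(4|\mathcal F|)$. There is a map $\Gamma$ from subsets of $\mathcal Y$ to subsets of $\mathcal Y$ with the following properties.

1) For every $T$, $|\Gamma(T)|\le3f|T|$.

2) Let $p>0$, and let $G$ contain each element of $\mathcal Y$ independently with probability $\min(1,p)$. For every $U\subseteq\mathcal Y$ and $F\in\mathcal F$,

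$$\mathbb E\,\big|(F\cap U)\setminus\Gamma(U\cap G)\big|\le\Lambda/p .$$

*Proof:* Give each member of $\mathcal F$ the initial weight $1/(2|\mathcal F|)$. The *load* of an element is the total weight of the members containing it. Fix an ordering of $\mathcal Y$ and scan $T$ in that order. Whenever the current element has load below 1, double the weight of every member containing it. Let $\Gamma(T)$ consist of $T$ and all elements whose final load is at least 1.

Each doubling step adds less than 1 to the total weight, and hence at most $f$ to the sum of the loads. An element whose final load is at least 1 has gained at least $1/2$. There are at most $2f|T|$ such elements, which proves the first property.

The second is immediate for $p\ge1$, so assume $p<1$. A weight is doubled only while it is below 1, so the weight of $F$ is doubled at most $\Lambda$ times. Call $y\in F\cap U$ *open* if its load is below 1 after the elements of $U\cap G$ preceding it have been scanned. This event is independent of whether $y\in G$, and every open element of $G$ doubles the weight of $F$. The expected number of open elements is therefore at most $\Lambda/p$. Loads never decrease, so every element of $(F\cap U)\setminus\Gamma(U\cap G)$ is open. ■

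Now let $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_\ell$. A *$j$-line* is obtained by fixing all components except the $j$th. The *trace* of a set on such a line is its intersection with the line, viewed as a subset of $\mathcal Y_j$.

For each $j$, fix a nonempty family $\mathcal F_j$ of subsets of $\mathcal Y_j$ of size at most $f_j$, where $f_j\ge1$ and $\log_2(4|\mathcal F_j|)\le\Lambda$. Fix positive numbers $a,a_1,\dots,a_\ell$. Call $A\subseteq\mathcal Y$ *admissible* if $|A|\le a$ and, for each $j$, the set $A$ meets at most $a_j$ of the $j$-lines and each of its traces on them lies in a member of $\mathcal F_j$.

*Lemma 2:* Let $L>0$, $p_j=La_j/a$, and $v=a\prod_jp_j$. There is a family $\mathcal A$ of subsets of $\mathcal Y$ with

$$\log|\mathcal A|\le\sum_j|\mathcal Y_j|+4v\log(|\mathcal Y|+1)$$

such that every admissible $A$ has some $A^*\in\mathcal A$ satisfying

$$|A^*|\le4v\prod_j(3f_j),\qquad |A\setminus A^*|\le\frac{4\ell\Lambda a}{L}.$$

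*Proof:* Let $\Gamma_j$ be the map of Lemma 1 for $\mathcal F_j$. Draw independent sets $G_j\subseteq\mathcal Y_j$ as in that lemma, with $p=p_j$. Put $A_0=A$. Obtain $A_j$ from $A_{j-1}$ by replacing its trace $U$ on every $j$-line with $\Gamma_j(U\cap G_j)$. The same $G_j$ is used on all $j$-lines.

Given the sets $G_j$, the part of $A_j$ inside

$$\mathcal Y_1\times\dots\times\mathcal Y_j\times G_{j+1}\times\dots\times G_\ell$$

is determined by the corresponding part of $A_{j-1}$, in which $\mathcal Y_j$ is replaced by $G_j$. By induction, $A_\ell$ is determined by the sets $G_j$ and by

$$A'=A\cap(G_1\times\dots\times G_\ell).$$

Clearly $\mathbb E|A'|\le v$. The set $A_{j-1}$ is independent of $G_j$, so the first part of Lemma 1 gives $\mathbb E|A_j|\le3f_jp_j\,\mathbb E|A_{j-1}|$. Hence $\mathbb E|A_\ell|\le v\prod_j(3f_j)$.

Next condition on $G_1,\dots,G_{j-1}$ and consider a $j$-line that meets $A$. Apply the second part of Lemma 1, with $U$ the trace of $A_{j-1}$ and $F$ containing the trace of $A$. Summing over these lines gives

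$$\mathbb E\,|(A\cap A_{j-1})\setminus A_j|\le a_j\Lambda/p_j=\Lambda a/L .$$

Thus $\mathbb E|A\setminus A_\ell|\le\ell\Lambda a/L$.

By Markov's inequality, some choice of the $G_j$ makes each of $|A'|$, $|A_\ell|$, and $|A\setminus A_\ell|$ at most four times its bound. Take $A^*=A_\ell$. The bound on $|\mathcal A|$ counts the choices of the $G_j$ and of a set $A'$ of size at most $4v$. ■

We next choose the blocks. Let $d_0=8^5$ and $w=\lceil d^{3/5}\rceil$.

*Lemma 3:* Let $d\ge d_0$ and let $X$ be any random element of $[k]^d$. There are disjoint sets $B_1,\dots,B_\ell\subseteq[d]$ of size $w$, with $\ell\le d^{2/5}$, whose union $S$ satisfies $d-|S|\le4d^{4/5}$ and

$$\sum_j\sum_{i\in B_j}\big[H(X_i|X_{S\setminus B_j})-H(X_i|X_{S\setminus i})\big]\le2d^{4/5}\log k,\tag{6}$$

$$\frac1d\sum_{i,i'\in S,\ i\ne i'}I(X_i;X_{i'}\mid X_{S\setminus\{i,i'\}})\le2d^{4/5}\log k.\tag{7}$$

*Proof:* Let $\eta_t$ be the average of $H(X_i|X_T)$ over all $T$ of size $t$ and $i\notin T$. Then $\log k\ge\eta_0\ge\dots\ge\eta_{d-1}\ge0$. Among the $\lceil d^{1/5}\rceil$ largest multiples $t$ of $w$ in $[d]$, one must satisfy

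$$\eta_{t-w}-\eta_{t-1}\le d^{-1/5}\log k .$$

For this $t$ we have $d-t\le4d^{4/5}$. Choose $\ell=t/w$ disjoint blocks uniformly at random. The left side of (6) has expectation $t(\eta_{t-w}-\eta_{t-1})\le d^{4/5}\log k$. The left side of (7) has expectation at most $t(\eta_{t-2}-\eta_{t-1})$, which is no larger. Both are non-negative, and some choice makes their sum at most $2d^{4/5}\log k$. ■

For each $P$, fix such blocks and define

$$W(x)=\sum_{j=1}^\ell\imath(x_{B_j}\mid x_{S\setminus B_j}),\qquad\sigma(x)=\imath(x_S)-W(x).$$

These are block versions of $H_P^-$ and $\tau_P$. For $i\in B_j$, put $T_i=(S\setminus B_j)\cup\{i'\in B_j:i'<i\}$. By the chain rule,

$$W(x)=\sum_{i\in S}\imath(x_i\mid x_{T_i}).\tag{8}$$

The next theorem says that the part of any distribution on which $\sigma\le u$ has an approximate description of length about $e^u$.

*Theorem 4:* There is an absolute constant $C$ with the following property. For $d\ge d_0$ and $u\ge0$, there is a family $\mathcal Q$ of distributions over $[k]^d$, with $\log|\mathcal Q|\le e^{u+C\Delta}$, such that every $P$ over $[k]^d$ has some $Q\in\mathcal Q$ satisfying

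$$\mathbb E_P\Big[\mathbf 1\{\sigma(X)\le u\}\log\frac{P(X)}{Q(X)}\Big]\le C\Delta .$$

*Proof:* We divide the support into admissible sets and apply Lemma 2 to each.

*Rounding.* Round a distribution $\mu$ over $[k]$ by normalizing the integers $\lfloor dk\mu(y)\rfloor+1$. There are at most $(dk+1)^k$ possible results. The result is pointwise at least $\mu/(1+1/d)$ and at least $1/(2dk)$.

For $x$ in the support of $P$, let $\nu_j$ be the product, over $i\in B_j$, of the rounded laws of $X_i$ given $X_{S\setminus B_j}=x_{S\setminus B_j}$. It depends on $x$ only through $x_{S\setminus B_j}$. Put

$$\rho_j(x)=\log\frac{P(x_{B_j}\mid x_{S\setminus B_j})}{\nu_j(x_{B_j})}.$$

Since $H(X_{B_j}|X_{S\setminus B_j})\ge\sum_{i\in B_j}H(X_i|X_{S\setminus i})$, inequality (6) gives $\sum_j\mathbb E\rho_j\le2d^{4/5}\log k+1$. Also $\mathbb E(-\rho_j)^+\le\mathbb Ee^{-\rho_j}\le1$. Therefore

$$\sum_j\mathbb E\rho_j^+=O(\Delta).\tag{9}$$

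*Types.* Discard the points with $P(x_S)<k^{-2d}$, whose total probability is at most $k^{-d}$. For every other point, round the numbers

$$\frac1{P(x_S)},\qquad\frac1{P(x_{S\setminus B_j})},\qquad\frac1{\nu_j(x_{B_j})}$$

up to powers of two, denoted $a$, $a_j$, and $f_j$. These $2\ell+1$ values form the *type* of $x_S$. Each has $O(d\lambda)$ possibilities, so the number $N$ of possible types satisfies $\log N=O(\ell\lambda)$.

Fix a type, and let $A$ consist of the $x_S$ of that type with $\sigma\le u$. Take $\mathcal Y_j=[k]^{B_j}$. Let $\mathcal F_j$ consist of the sets $\{y:\nu(y)\ge1/f_j\}$, where $\nu$ ranges over all products of rounded distributions. These sets have size at most $f_j$, and we may take $\Lambda=2+wk\log_2(dk+1)$.

Every point of $A$ has probability at least $1/a$, and every $j$-line meeting $A$ has probability at least $1/a_j$. Moreover, the distribution $\nu_j$ is the same for all points of a $j$-line. Hence $A$ is admissible.

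*Covering a type.* Apply Lemma 2 with $L=8\ell\Lambda Nd$. Then $\ell\log L=O(\ell^2\lambda)=O(\Delta)$. Points of $A$ have probability at most $2/a$, so $A\setminus A^*$ has probability at most $1/(Nd)$. For every $x_S\in A$,

$$\log v=\log a-\sum_j\log\frac a{a_j}+\ell\log L=\sigma(x)+O(\Delta),\tag{10}$$

and consequently

$$\log\Big(4v\prod_j(3f_j)\Big)=\imath(x_S)+\sum_j\rho_j(x)+O(\Delta).\tag{11}$$

*The approximation.* For each type with $A$ and $A^*$ nonempty, take the uniform distribution on $A^*\times[k]^{[d]\setminus S}$. Let $Q$ be the average of these distributions and the uniform distribution on $[k]^d$.

If $x_S\in A\cap A^*$ for its type, then $P(x)\le P(x_S)$ and (11) give

$$\log\frac{P(x)}{Q(x)}\le\log(N+1)+\log|A^*|+(d-|S|)\log k-\imath(x_S)\le\sum_j\rho_j^+(x)+O(\Delta).$$

The remaining points with $\sigma\le u$ have total probability at most $1/d+k^{-d}$. At those points, $\log(P/Q)\le d\log k+\log(N+1)$. Together with (9), this proves the approximation bound.

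*Counting.* The distribution $Q$ is specified by the blocks, for which there are at most $(d+1)^d$ choices, and by at most one set $A^*$ for each type. Given the blocks and the type, the family $\mathcal A$ does not depend on $P$. By (10), every type that is used has $v\le e^{u+O(\Delta)}$. Since $k^w=e^{O(\Delta)}$ and $u\ge0$, its family satisfies $\log|\mathcal A|\le e^{u+O(\Delta)}$. Summing over the $N=e^{O(\Delta)}$ types completes the proof. ■

*Corollary 5:* Let $d\ge d_0$, and suppose $u=\log n-C\Delta\ge0$. For every strictly positive distribution $q$ over $[k]^d$, there is a code $Q_n$ such that for all $P$,

$$\frac1nD(P^n\|Q_n)\le\mathbb E_P\Big[\mathbf 1\{\sigma(X)>u\}\log\frac{P(X)}{q(X)}\Big]+O(\Delta).$$

*Proof:* Let $Q_n$ be the average of $((Q+q)/2)^n$ over $Q\in\mathcal Q$. Since $\log|\mathcal Q|\le n$, its per-sample redundancy is at most $1+D(P\|(Q+q)/2)$ for each $Q\in\mathcal Q$. Choose $Q$ by Theorem 4. Bound $(Q+q)/2$ below by $Q/2$ where $\sigma\le u$, and by $q/2$ elsewhere. ■

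## VI. Upper bound for conditional classes

*Theorem 6:* For every conditional class $\mathcal P$ and every $n\ge1$,

$$r_n(\mathcal P)\le(c-\log n)^+ +O(\Delta).$$

*Proof:* If $d<d_0$, the uniform code has per-sample redundancy at most $d\log k=O(\Delta)$. Assume $d\ge d_0$.

Take an optimal one-symbol code for $\mathcal C_i$ and mix in the uniform distribution with weight $1/d$. The result $q_i$ is at least $1/(dk)$ everywhere. Every $\mu\in\mathcal C_i$ satisfies

$$\mathbb E_\mu\log\frac\mu{q_i}\le c_i+\frac2d,\qquad\mathbb E_\mu\log^2\frac\mu{q_i}\le\lambda^2+1.\tag{12}$$

For the second inequality, use $\log(\mu/q_i)\le\lambda$ where $\mu\ge q_i$, and $\mu\log^2(q_i/\mu)\le q_i$ elsewhere.

Let $q=q_1\times\dots\times q_d$. The chain rule gives $D(P\|q)\le c+2$ for every $P\in\mathcal P$. If $\log n<C\Delta$, the code $q^n$ therefore suffices.

Otherwise apply Corollary 5. By (8),

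$$Z\stackrel{\rm def}=\log\frac{P(X_S)}{q(X_S)}+\sigma(X)=\sum_j\sum_{i\in B_j}\log\frac{P(X_i\mid X_{T_i})}{q_i(X_i)}.$$

Also, $\log(P(X)/q(X))\le\log(P(X_S)/q(X_S))+(d-|S|)\lambda$. It follows that

$$\mathbf 1\{\sigma(X)>u\}\log\frac{P(X)}{q(X)}\le(Z-u)^+ +4\Delta .$$

The law of $X_i$ given $X_{T_i}$ lies in $\mathcal C_i$. By (12), the conditional means of the summands of $Z$ add up to at most $c+2$. After these means are subtracted, the summands within each block are martingale differences. Their sum over the block has variance at most $w(\lambda^2+1)$. Hence

$$\mathbb E(Z-u)^+\le(c-u)^+ +2+\ell\sqrt{w(\lambda^2+1)}\le(c-\log n)^+ +O(\Delta).\qquad■$$

## VII. Upper bounds for monotone and m-modal distributions

For monotone distributions we first shrink each coordinate's alphabet. This step is the approximation of [1], [7], [10], and we include a proof of the version we need.

*Theorem 7:* For all $n\ge1$ and $k,d\ge2$,

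$$r_n(\mathcal M_{k,d})\le(d\log\beta_k-\log n)^+ +O\big(d^{4/5}\log(d\log k)\big).$$

*Proof:* Starting at $a=0$, partition $[k]$ into consecutive intervals $(a,\,a+\max\{1,\lfloor a/d\rfloor\}]$, truncating the last one. This gives $b=O(d\log k)$ intervals $I_1,\dots,I_b$. Let $\bar\mu$ denote the result of averaging $\mu$ within each interval.

We claim that $D(\mu\|\bar\mu)\le1/d$ for $\mu\in\mathcal M_k$. Every such $\mu$ is a mixture of uniform distributions on sets $[t]$, so by joint convexity it suffices to check those. If $t$ lies in the interval $I=(a,a']$, the divergence is

$$\frac{t-a}{t}\log\frac{|I|}{t-a}.$$

This is zero when $|I|=1$, and at most $|I|/t\le1/d$ otherwise.

Let $Y_i$ be the index of the interval containing $X_i$. The image $\mathcal C'$ of $\mathcal M_k$ under this map is closed and convex, and $\overline R(\mathcal C')\le\log\beta_k$ by data processing and (1). The law of $Y_i$ given $Y_{-i}$ lies in $\mathcal C'$. Encode the samples of $Y$ by Theorem 6, with alphabet size $b$, and encode each $X$ uniformly within its box.

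Since $H(X|Y)\ge\sum_iH(X_i|Y_i,X_{-i})$, the second stage adds per-sample redundancy at most

$$\sum_i\big[\mathbb E\log|I_{Y_i}|-H(X_i|Y_i,X_{-i})\big].$$

The $i$th term is the average of $D(\mu\|\bar\mu)$, where $\mu$ is the law of $X_i$ given $X_{-i}$. The sum is therefore at most 1. Finally, $\log(db)=O(\log(d\log k))$. ■

*Theorem 8:* For $n\ge md$,

$$r_n(\mathcal U_{k,d,m})\le(du_k-\log n)^+ +O(\Delta+\log m).$$

*Proof:* Suppose first that the modes are known, and attach to each sample the label of its mixture component. Encode the labels uniformly, with redundancy at most $n\log m$. Encode the $n_j$ samples with label $j$ by Theorem 6. Since $\sum_jn_j\log(n/n_j)\le n\log m$,

$$\sum_{j:n_j>0}n_j(du_k-\log n_j)^+\le n(du_k-\log n)^+ +n\log m .$$

Marginalizing out the labels cannot increase the divergence. Averaging over the $k^{dm}$ choices of modes adds at most $md\log k\le n\log k$. ■

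## VIII. Upper bound for arbitrary distributions

To apply Corollary 5 to an arbitrary $P$, we compare the block quantities $W$ and $\sigma$ with $H_P^-$ and $\tau_P$.

*Lemma 9:* Fix $k$. Uniformly over $P$, real $s$, and $\kappa\in\{0,1\}$,

$$\mathbb E\big(\kappa\,\imath(X_S)-W(X)-s\big)^+\le\mathbb E\big(\kappa\,\imath(X)-H_P^-(X)-s\big)^+ +o(d).$$

*Proof:* For $T\subseteq[d]$, define the following function of $X_T$:

$$V_T=\kappa\,\imath(X_T)-\sum_{i\in T}h_i(T).$$

The expectation on the right of the lemma is $\mathbb E(V_{[d]}-s)^+$.

By Pinsker's inequality and uniform continuity of entropy, there is a non-decreasing concave function $\omega$, depending only on $k$, with $\omega(0+)=0$ and $|H(\mu)-H(\mu')|\le\omega(D(\mu\|\mu'))$. For $T\subseteq T'$, the difference $\mathbb Eh_i(T)-\mathbb Eh_i(T')$ is the average divergence between the two conditional laws of $X_i$. Jensen's inequality gives

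$$\mathbb E|h_i(T)-h_i(T')|\le\omega\big(\mathbb Eh_i(T)-\mathbb Eh_i(T')\big).\tag{13}$$

We first replace $W$ by $\sum_{i\in S}h_i(S)$. Within each block, the variables $\imath(X_i|X_{T_i})-h_i(T_i)$ are martingale differences, with variance bounded in terms of $k$. Since $\ell\sqrt w=o(d)$, equation (8) gives

$$\mathbb E\Big|W-\sum_{i\in S}h_i(T_i)\Big|=o(d).$$

For $i\in B_j$, the difference $\mathbb Eh_i(T_i)-\mathbb Eh_i(S)$ is at most the corresponding term of (6). By (13) and concavity, $\sum_{i\in S}\mathbb E|h_i(T_i)-h_i(S)|=o(d)$. The left side of the lemma is thus $\mathbb E(V_S-s)^+ +o(d)$.

Next we show that $V_S$ depends little on a typical coordinate. For $i\in S$,

$$\mathbb E|V_S-V_{S\setminus i}|\le2\log k+\sum_{i'\in S\setminus i}\mathbb E|h_{i'}(S)-h_{i'}(S\setminus i)|.$$

By (7), (13), and concavity, there is a positive $\epsilon=\epsilon(d,k)\to0$ such that

$$\sum_{i\in S}\mathbb E|V_S-V_{S\setminus i}|\le\epsilon d^2 .$$

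Let $\chi(z)=\min\{1,(z-s)^+/(\sqrt\epsilon\,d)\}$. Conditioning reduces entropy, so $\mathbb E[h_i([d])\mid X_{S\setminus i}]\le h_i(S)$. As $\chi(V_{S\setminus i})$ is a non-negative function of $X_{S\setminus i}$,

$$\mathbb E\big[\chi(V_{S\setminus i})\big(h_i([d])-h_i(S)\big)\big]\le0 .$$

Sum over $i\in S$ and replace each $\chi(V_{S\setminus i})$ by $\chi(V_S)$. The Lipschitz constant of $\chi$ is $1/(\sqrt\epsilon\,d)$, so the sum changes by at most $\sqrt\epsilon\,d\log k$. Using also $\imath(X_S)\le\imath(X)$, we obtain

$$\mathbb E\big[\chi(V_S)(V_S-V_{[d]})\big]\le\sqrt\epsilon\,d\log k+(d-|S|)\log k=o(d).$$

Finally, $(z-s)^+\le\chi(z)(z-s)+\sqrt\epsilon\,d$. Therefore

$$\mathbb E(V_S-s)^+\le\mathbb E\big[\chi(V_S)(V_{[d]}-s)\big]+o(d)\le\mathbb E(V_{[d]}-s)^+ +o(d).\qquad■$$

*Theorem 10:* Fix $k$. There is a sequence $\xi_d=o(d)$ and, for each $n$ and $d$, a code $Q_n$ with the following properties for every distribution $P$ over $[k]^d$.

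1) For every $0\le s<\log n$,

$$\frac1nD(P^n\|Q_n)\le d\log k\cdot\frac{\mathbb E(\tau_P(X)-s)^+ +\xi_d}{\log n-s}+\xi_d .$$

2) If $H_P^-\ge g$ on the support of $P$, then

$$\frac1nD(P^n\|Q_n)\le(d\log k-g-\log n)^+ +\xi_d .$$

*Proof:* Let $q$ be uniform. We take $\xi_d\ge C\Delta$, and $\xi_d\ge d\log k$ for $d<d_0$. If $d<d_0$ or $\log n<C\Delta$, the code $q^n$ satisfies both bounds, since

$$D(P\|q)=d\log k-H(P)\le d\log k-\mathbb EH_P^-(X).$$

Otherwise use the code of Corollary 5, with $u=\log n-C\Delta$.

For the first bound, $\log(P/q)\le d\log k$ everywhere, and Markov's inequality gives

$$P(\sigma>u)\le\frac{\mathbb E(\sigma-s)^+ +C\Delta}{\log n-s}.$$

Apply Lemma 9 with $\kappa=1$.

For the second, $\sigma>u$ implies $\imath(x)\ge\imath(x_S)>u+W$. On this event,

$$\log\frac{P(x)}{q(x)}\le(d\log k-g-u)^+ +(g-W)^+ .$$

Lemma 9 with $\kappa=0$ and $s=-g$ gives $\mathbb E(g-W)^+=o(d)$. ■

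## IX. Lower bound

We use the redundancy-capacity theorem [5]. For a closed class over a finite alphabet, it states that the redundancy equals the maximum, over priors on the class, of the mutual information between the distribution and its sample.

*Theorem 11:* For every conditional class $\mathcal P$ and every $n\ge1$,

$$r_n(\mathcal P)\ \ge\ \inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,D(P\|\hat P)\ \ge\ c-\log n-\log(c+2)-1,$$

where $\hat P$ ranges over estimators based on $n$ samples.

*Proof:* Given a code, let $\hat P$ be the average of its $n$ successive predictive distributions. Convexity and the chain rule give $\mathbb ED(P\|\hat P)\le D(P^n\|Q_n)/n$. This proves the first inequality.

For the second, draw a distribution from the capacity-achieving prior on each $\mathcal C_i$, independently, and form their product. One sample from this random product carries information $c$ about it. Let $\Theta=(\Theta_1,\dots,\Theta_M)$ consist of $M=n\lceil c+1\rceil$ independent such products. Their uniform mixture $P_\Theta$ belongs to $\mathcal P$.

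Generate each sample by drawing a uniform label in $[M]$ and then sampling from that component. For $0\le t\le n$, let $O$ denote the first $t$ samples, $X$ the next sample, and $J$ all $t+1$ labels. With probability at least $1-t/M$, the last label is new. In that case its component is independent of $O$, so

$$I(\Theta;X\mid O,J)\ge(1-t/M)\,c\ge c-1 .$$

Given $\Theta$, the sample $X$ depends only on the last label. Thus $H(X|\Theta,O)\le H(X|\Theta,O,J)+\log M$. Since $H(X|O)\ge H(X|O,J)$,

$$I(\Theta;X\mid O)\ge c-1-\log M\ge c-\log n-\log(c+2)-1.\tag{14}$$

The left side is the Bayes KL risk after $t$ samples. Take $t=n$. ■

Together with Theorems 6 and 7, this proves (2) and (3). Applied to the unimodal class with the worst fixed mode, it combines with Theorem 8 to give (4).

*Corollary 12:* For fixed $k$, $0\le h^-<h\le\log k$, and $n=\lceil e^{\alpha d}\rceil$ with $\alpha>0$ and $\alpha\ne h-h^-$, the limit (5) holds.

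*Proof:* For $\alpha>h-h^-$, apply the first part of Theorem 10 with $s=(h-h^-)d$.

For $\alpha<h-h^-$, the second part with $g=h^-d$ gives the upper bound. For the lower bound, use the construction of Theorem 11. Make $d'=\lceil h^-d/\log k\rceil$ coordinates uniform in every component, and make each remaining factor a uniformly random point mass. Then $c=(d-d')\log k$. On the support of every resulting mixture, $H_P^-\ge h^-d$ and, for large $d$,

$$\imath(x)\le d'\log k+\log M=(h^-+\alpha)d+o(d)\le hd .$$

All these mixtures therefore lie in $\mathcal S_d$. Summing (14) over $t=0,\dots,n-1$ bounds the information in $n$ samples from below, and gives $r_n(\mathcal S_d)\ge(\log k-h^--\alpha)d-o(d)$. ■
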